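# Trusting DeGAS: Sharp Guarantees for Moment-Matched Path Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOGA semantics and its differentiable version DeGAS assign a closed-form probability to each path of a probabilistic program, by replacing the state with a moment-matched Gaussian after every guard. We determine what this number implies about the exact probability in affine Gaussian programs. There is a universal threshold $p^*$ between $0.15$ and $0.2$. Above it, the computed mean satisfies every guard of the path, however many variables and guards there are. Below it, the path may be dead code. For $k$ guards and reported probability $p>p^*$, the smallest possible exact probability has order $\sqrt{\ln\ln k}\,(k/\sqrt{\ln k})^{\ln p}$. A reported risk $\alpha\le0.01$ of leaving the path implies an exact risk of at most $\alpha^{1-3\alpha\ln(k/\alpha)}$. In the opposite direction, a path of exact probability $0.99$ can be reported with probability $\exp(-\exp(\Theta(2^k)))$, and this is also sharp.

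## 1 Introduction

Probabilistic programs describe stochastic systems as code, and many requirements on such systems concern a single program path. For example, a noisy linear controller is safe if its state passes a bounds check at every time step.

Randone, Doz, Tribastone and Bortolussi introduced DeGAS [1] to tune program parameters without sampling. DeGAS smooths the second-order Gaussian approximation (SOGA) of [2], so that path probabilities become differentiable, closed-form functions of the parameters. These probabilities are approximate. Each guard truncates a Gaussian, and the result is replaced by a new Gaussian, which puts mass back on the side just excluded. An optimizer is free to exploit this error.

We therefore ask: *if DeGAS reports that a path is likely, how unlikely can it really be? Can it be impossible?*

We answer both questions for affine programs. The main tool is an inequality showing that guards can move the mean only by removing variance in the same direction, at a rate fixed by the reported probability. It yields four results, none of which depends on the number of variables.

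- Reported probabilities above a constant $p^*\in(0.15,0.2)$ certify feasibility, and smaller ones do not (Theorem 2).
- Above $p^*$, we find the worst exact probability up to constant factors (Theorem 3).
- Small reported risks are almost upper bounds. With a million guards, a reported risk of $10^{-4}$ implies an exact risk below $1.07\cdot10^{-4}$ (Theorem 4).
- Underestimation of a path probability can be triply exponential in the number of guards (Theorem 5).

*Structure of the paper.* Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results. Section 5 evaluates them on examples and shows their limits, and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Related Work

The existing guarantees for these semantics are limit statements. The convergence theorem of [1] compares DeGAS with SOGA as the smoothing vanishes. That of [2] compares Gaussian semantics with the exact one as the number of matched moments grows. Neither bounds the error at order two, which is the order implemented. Sound bounds for probabilistic programs can be obtained from separate analyses [3]. Our concern is the number that DeGAS already computes.

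Along one affine path, SOGA coincides with the Mendell–Elston approximation of multivariate normal probabilities [4], whose accuracy has been studied numerically [5,6]. Patil et al. [7] use truncation and moment matching to estimate collision risks. Frey et al. [8] point out that such estimates need not be conservative. The recursion is also an instance of assumed density filtering, for which the bounds of Boyen and Koller [9] require mixing dynamics. For a single mild truncation, bounds on the change of moments are given in [10, Lemma 11]. We know of no earlier sharp, dimension-free bound on the exact probability in terms of the Mendell–Elston value.

The closest negative result is due to Cunningham, Hennig and Lacoste-Julien [11]. They show that the related expectation propagation algorithm can be badly wrong on polyhedra, and they identify redundant constraints as one cause. Our constructions also use redundant guards. Our proofs use the inequalities of Šidák [12] and Ehrhard [13], and they track a determinant, as in the analysis of the ellipsoid method.

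## 3 Syntax and Semantics

*Notation.* Let $\varphi$ and $\Phi$ be the standard normal pdf and cdf, let $Q=1-\Phi$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We use the following functions of $t\in\mathbb R$:
$$\lambda=\frac\varphi\Phi,\quad M=t+\lambda,\quad v=1-\lambda M,\quad r=\frac M{\sqrt v},\quad c=\frac\lambda M,\quad \ell=-\ln\Phi .$$
A variable with law $\mathcal N(t,1)$, conditioned to be positive, has mean $M$ and variance $v$. Put $C(p)=c(\Phi^{-1}(p))$ and $C(1)=0$. The function $C$ is decreasing, $C(1/2)=1$, and $\ln(1/p)\le C(p)\le2\ln(1/p)$ (Lemma 2).

The *margin* of a half-space $\{a\cdot z>b\}$ under $\mathcal N(\mu,\Sigma)$ is $(a\cdot\mu-b)/\sqrt{a^T\Sigma a}$.

### 3.1 Syntax

We use the loop-free language of [1]:
$$P::=\texttt{skip}\mid x:=e\mid x\sim gm(\pi,\mu,\sigma)\mid\texttt{if }b\ \{P\}\texttt{ else }\{P\}\mid\texttt{observe }b\mid P;P .$$
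Variables start as independent standard Gaussians, and $gm$ draws from a Gaussian mixture. A guard $b$ compares a variable with a constant. Parameters are fixed at arbitrary values, such as those returned by an optimizer.

A program is *affine* if all its expressions are affine and all its guards are inequalities. It is *affine Gaussian* if, in addition, each random assignment has a single component.

### 3.2 Semantics

SOGA executes affine and random assignments exactly. At a guard, it multiplies the path probability by the current probability of the chosen outcome and conditions on that outcome. It then applies the operator $\mathcal T$, which replaces each mixture component by the Gaussian with the same mean and covariance.

DeGAS also adds Gaussian noise to certain assignments and shifts certain thresholds. On an affine program, it is therefore SOGA applied to a smoothed affine program. We write $p$ for the *reported* probability of a path, and $q$ for its *exact* probability in the smoothed program. Without smoothing, these are the SOGA and exact probabilities in the original program.

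**Lemma 1.** *Consider a path of an affine Gaussian program, after dropping guards that hold deterministically. Unless $p=q=0$, its $k$ guards define half-spaces $H_i=\{a_i\cdot z>b_i\}$ in the space of random sources such that, with*
$$G_0=\gamma,\qquad G_i=\mathcal N(\mu_i,\Sigma_i)=\mathcal T(G_{i-1}\mid H_i),\qquad p_i=G_{i-1}(H_i),\qquad K=\bigcap_iH_i,$$
*we have $p=p_1\cdots p_k$ and $q=\gamma(K)$. Conversely, every sequence of half-spaces in $\mathbb R^n$ arises from an $n$-variable program that smoothing leaves unchanged.*

In particular, our counterexamples hold for every value of the smoothing parameter.

Let $t_i$ be the margin of $H_i$ under $G_{i-1}$, and let $w_i=\Sigma_{i-1}a_i/\sqrt{a_i^T\Sigma_{i-1}a_i}$. Write $\lambda_i=\lambda(t_i)$, and likewise for the other functions. In coordinates where $G_{i-1}$ is standard, only the coordinate normal to $H_i$ is truncated. Hence
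$$p_i=\Phi(t_i),\qquad\mu_i=\mu_{i-1}+\lambda_iw_i,\qquad\Sigma_i=\Sigma_{i-1}-\lambda_iM_i\,w_iw_i^T .\tag{1}$$
The margin of $H_i$ under $G_i$ is $r(t_i)$, and $\det\Sigma_k=\prod_iv_i$.

For general affine programs, $\mathcal T$ acts componentwise. Choosing one component at each random assignment therefore gives
$$p=\sum_J\pi_Jp_J,\qquad q=\sum_J\pi_Jq_J,\tag{2}$$
where the weights $\pi_J$ sum to one and each pair $(p_J,q_J)$ is as in Lemma 1.

*Example 1.* The program `observe x>0; observe x<0` has $q=0$. After the first guard the mean lies $r(0)\approx1.324$ standard deviations above zero, so $p=\frac12Q(r(0))\approx0.046$.

## 4 Properties of Reported Probabilities

Programs are affine Gaussian unless stated otherwise.

*Drift of the mean.* Later guards can push the mean across an earlier one. The first theorem limits this effect in terms of their reported probability alone.

**Theorem 1.** *Let $0\le i\le k$ and $C=C(p_{i+1}\cdots p_k)$. Then*
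$$(\mu_k-\mu_i)(\mu_k-\mu_i)^T\preceq C\,(\Sigma_i-\Sigma_k).$$
*A half-space with margin $m>\sqrt C$ under $G_i$ has margin at least $\sqrt{m^2-C}$ under $G_k$.*

A single guard gives equality in the matrix inequality.

*Feasibility.* Unlike the mean, the variance can be changed drastically at almost no cost.

*Example 2 (collapse).* Fix $p<1$. Apply $J$ guards to one variable, each at margin $t$, where $\Phi(t)^J=p$. As $J\to\infty$ we have $t\to\infty$, and the standard deviation shrinks to $v(t)^{J/2}\le p^{t^2/2}$. If the last two guards point in opposite directions, they confine the variable to an interval of length $O(t\,p^{t^2/2})$. Thus $q\to0$ while $p$ stays fixed.

Once the mean has crossed an earlier guard, a collapse can make the path unsatisfiable. The largest reported probability of dead code is therefore set by the cheapest crossing, which is a scalar control problem.

**Definition 1.** An *escape sequence* consists of $t_0,\dots,t_j\in\mathbb R$ and $\rho_1,\dots,\rho_j\in[-1,1]$ such that the recursion
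$$m_0=r(t_0),\qquad m_i=\frac{m_{i-1}-\rho_i\lambda(t_i)}{\sqrt{1-\rho_i^2\lambda(t_i)M(t_i)}}\tag{3}$$
ends with $m_j\le0$. Its *weight* is $\prod_{i=0}^j\Phi(t_i)$. Let $p^*$ be the supremum of all weights.

**Theorem 2.**

*(a) If $p>p^*$, then $\mu_k\in K$, and hence $q>0$.*

*(b) For every $p_0<p^*$, some two-variable program has a path with unsatisfiable guards and $p>p_0$.*

*(c) $0.15<p^*<0.2$.*

Part (a) provides a test input: setting the random sources to $\mu_k$ drives the program along the path.

*Exact probability.* Let $F_k(p)$ be the infimum of $q$ over paths with at most $k$ guards and reported probability at least $p$. By Theorem 2, $F_k(p)=0$ for $p<p^*$ and large $k$. Above the threshold, a one-variable collapse is the worst case up to constant factors.

**Theorem 3.** *Fix $p_0\in(p^*,1)$. For all $k\ge16$ and $p\in[p_0,1]$,*
$$F_k(p)\asymp\min\left\{1,\ \sqrt{\ln\ln k}\,\Big(\frac k{\sqrt{\ln k}}\Big)^{\ln p}\right\},$$
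*where $\asymp$ means equality up to factors depending only on $p_0$. For each fixed $p\in(p^*,1)$, the same order holds over all affine programs, with factors depending on $p$.*

*Small risks.* In safety applications $p$ is close to one, and the relevant quantity is the probability of leaving the path.

**Theorem 4.** *If a path has at most $k$ guards and $\alpha=1-p\in(0,0.01]$, then*
$$1-q\le\alpha^{\,1-3\alpha\ln(k/\alpha)} .$$
*Moreover, there is an absolute constant $A$ such that $1-q\le A(1-p)\ln k$ for every path with at most $k\ge2$ guards in every affine program.*

*Underestimation.* A high exact probability says almost nothing about the reported one.

**Theorem 5.** *Fix $\eta\in(0,1/2)$. Let $R_k$ be the infimum of $p$ over paths with at most $k$ guards and $q\ge1-\eta$. Then $\ln\ln(1/R_k)\asymp2^k$ for large $k$, with factors depending only on $\eta$.*

*Convex guards.* DeGAS turns an equality test on a smoothed variable into an interval. The feasibility guarantee covers this case too, with a larger constant.

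**Proposition 1.** *If the $H_i$ in Lemma 1 are arbitrary open convex sets and $p>1/2$, then $\mu_k\in K$.*

## 5 Evaluation on Examples

The numbers in this section are evaluations of closed formulas.

*Safety.* Consider a linear closed loop with Gaussian noise, such as the PID model of [1], subject to $k$ linear safety checks. Theorem 4 bounds the ratio of exact to reported risk, at every parameter value, as follows.

| Reported risk | $k=10^2$ | $k=10^6$ |
|---|---|---|
| $10^{-2}$ | $3.57$ | $12.8$ |
| $10^{-3}$ | $1.27$ | $1.54$ |
| $10^{-4}$ | $1.04$ | $1.07$ |

*Reachability.* Write the guards of Theorem 5 as nested conditionals, and take as the goal that some `else` branch is reached. This goal has exact probability at most $\eta$, yet its reported probability is $1-\exp(-\exp(\Theta(2^k)))$. Our guarantees therefore do not extend to arbitrary unions of paths. They also do not apply directly to the switched models of [1].

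*Products.* Consider `u:=x*x; w:=x*x; u:=u-w; w:=u*u`. In the exact semantics, $w=0$. Moment matching makes the first two squares independent, so the final $w$ has reported mean $4$ and variance $32$. Sum $J$ independent copies and observe that the sum exceeds $1$. This path is dead, but $p=\Phi((4J-1)/\sqrt{32J})\to1$. So no threshold below one exists once products are allowed.

## 6 Conclusions

For affine programs, a large moment-matched path probability certifies feasibility, and we have found the exact order of the probability it guarantees. A small reported risk is nearly an upper bound on the exact risk. The threshold $p^*$ is characterized by the recursion (3), but we have only bracketed its numerical value. It remains open whether the same threshold holds for convex guards, and which classes of switched systems admit similar guarantees.

# Appendix

The letter $A$ denotes a positive constant that may change from line to line.

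## A Normal Form and Gaussian Estimates

### A.1 Proof of Lemma 1

Let $z$ collect the initial values, the standardized random draws and the smoothing noises along the path. Every state is an affine function of $z$. Each guard is therefore either constant, in which case both semantics treat it alike, or a half-space. Strictness of an inequality does not affect probabilities, so $q=\gamma(K)$.

Conditioning on a guard and matching moments both commute with the affine map from $z$ to the state. By (1), coordinates of $z$ not yet used remain standard and independent of the rest. By induction, the SOGA state is the image of $G_i$, which gives the formula for $p$.

Conversely, to test $a\cdot z>b$, choose $j$ with $a_j\ne0$. Execute $x_j:=a\cdot x$, observe $x_j>b$, and undo the assignment. Both assignments have $x_j$ on their right-hand side, so the rules of [1] add no noise and mark no variable as smoothed. ∎

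### A.2 Scalar estimates

We use the classical facts that $h(y)=\varphi(y)/Q(y)=\lambda(-y)$ is increasing and that $y<h(y)<y+1/y$ for $y>0$. Since $(\ln Q)'=-h$, the function $y^2Q(y)$ decreases for $y\ge\sqrt2$, and
$$Q(\sqrt s)\le e^{0.6(s'-s)}Q(\sqrt{s'})\qquad(5\le s\le s'),\tag{4}$$
$$Q(\theta y)\le\theta^{-(y^2+1)}Q(y)\qquad(0<\theta\le1,\ y>0).\tag{5}$$
We also use $Q\le\ell\le Q/\Phi$, and the fact that a density bounded by $\beta$ has variance at least $1/(12\beta^2)$. Part (i) of the next lemma is classical as well.

**Lemma 2.**

*(i) $M$, $v$ and $r$ are increasing, and $r>\max\{1,t\}$.*

*(ii) $c$ is decreasing, $\ell\le c\le(1+r^{-2})\ell$, and $C(p)+C(p')\le C(pp')$.*

*(iii) $M^2\ell\le1-v\le(t^2+1+t\lambda)\ell$. The function $\psi=-\frac12\ln v$ satisfies $\psi\ge t^2\ell/2$ for $t\ge0$, and $\psi\le(t^2/2+A)\ell$ for $t\ge-2$.*

*Proof.* Differentiation gives
$$\ell'=-\lambda,\quad\lambda'=-\lambda M,\quad M'=v,\quad v'=\lambda(M^2-v),\quad c'=-\lambda(1+r^{-2}).$$

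(i) $M$ increases because $v>0$. The density $f_t(y)\propto\exp(tMy-M^2y^2/2)$ on $y>0$ has mean $1$ and variance $r^{-2}$. Let $g$ be either $e^{-y}$ or $f_s$ with $s<t$. Then $\ln(f_t/g)$ is a quadratic with negative leading coefficient, and $\int(f_t-g)\ln(f_t/g)>0$. The two densities have the same mass and mean, so $f_t$ has the smaller variance. Hence $r>1$ and $r$ increases. It follows that $v'>0$. Finally, $r>M>t$.

(ii) Both $c$ and $\ell$ vanish as $t\to\infty$. The derivative $dc/d\ell=1+r^{-2}$ exceeds $1$ and increases with $\ell$. Thus $c$ is a convex function of $\ell$ that vanishes at zero. This gives both the bounds and the superadditivity.

(iii) Apply (ii) to $1-v=cM^2$, noting that $M^2+v=t^2+1+t\lambda$. Then use $1-v\le2\psi\le(1-v)/v$. The functions $t\lambda$, $1/v$ and $t^2(1/v-1)$ are bounded on $[-2,\infty)$. ∎

### A.3 Gaussian measures

Šidák's inequality [12] states that, for unit vectors $e_i$ and numbers $m_i>0$,
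$$\gamma\{u:|e_i\cdot u|<m_i\text{ for all }i\}\ge\prod_i(1-2Q(m_i)).\tag{6}$$
The next lemma collects standard change-of-measure arguments.

**Lemma 3.** *Let $B$ be a Borel set with $\gamma(B)>0$. Let $0\prec\Sigma\preceq I$ and $\Delta=\sqrt{\det\Sigma}$.*

*(a) If $B=-B$, then $\gamma(\mu+B)\ge e^{-|\mu|^2/2}\gamma(B)$.*

*(b) If $\gamma(B)\ge\Phi(y)$, then $\gamma(\mu+B)\ge\Phi(y-|\mu|)$.*

*(c) If $\gamma(B)\ge1-2Q(y)$ with $y>0$, then $\gamma(\Sigma^{1/2}B)\ge1-2Q(\Delta y)$.*

*(d) $\gamma(\Sigma^{1/2}B)\ge\Delta\,\gamma(B)\exp\big(\tfrac14\gamma(B)^2\operatorname{tr}(I-\Sigma)\big)$.*

*Proof.* We have
$$\gamma(\mu+B)=\int_Be^{-\mu\cdot u-|\mu|^2/2}\,d\gamma,\qquad\gamma(\Sigma^{1/2}B)=\Delta\int_Be^{u^T(I-\Sigma)u/2}\,d\gamma .$$
Jensen's inequality in the first integral gives (a). Among sets of a given measure, that integral is smallest on a half-space, which gives (b).

If $\Sigma^{1/2}$ contracts only one coordinate, the second integral is smallest on a symmetric slab in that coordinate. This proves (c) for such $\Sigma$. The general case follows by contracting one eigendirection at a time.

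Under $\gamma$ conditioned on $B$, each coordinate in an eigenbasis has density at most $1/(\sqrt{2\pi}\,\gamma(B))$. Its second moment is therefore at least $\gamma(B)^2/2$. Jensen's inequality in the second integral gives (d). ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

For any vector $a$, (1) and the Cauchy–Schwarz inequality give
$$\big(a\cdot(\mu_k-\mu_i)\big)^2=\Big(\sum_{j>i}\lambda_j\,a\cdot w_j\Big)^2\le\Big(\sum_{j>i}c_j\Big)\sum_{j>i}\lambda_jM_j(a\cdot w_j)^2 .$$
The first factor is at most $C$ by Lemma 2(ii). The second equals $a^T(\Sigma_i-\Sigma_k)a$.

Now take a half-space with normal $a$, with margins $m$ under $G_i$ and $m'$ under $G_k$. Put $\theta=(a^T\Sigma_ka/a^T\Sigma_ia)^{1/2}\in(0,1]$. The inequality just proved gives
$$\theta m'\ge m-\sqrt C\sqrt{1-\theta^2}.\tag{7}$$
By Cauchy–Schwarz, $\sqrt C\sqrt{1-\theta^2}+\theta\sqrt{m^2-C}\le m$. Hence $m'\ge\sqrt{m^2-C}$. ∎

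### B.2 Proof of Theorem 2

Suppose a guard at margin $t$ is applied, and its linear form has correlation $-\rho$ with that of a fixed half-space. By (1), the margin of the fixed half-space changes exactly as in (3).

**(a)** If $\mu_k\notin H_i$, guards $i,\dots,k$ define an escape sequence of weight at least $p$, so $p\le p^*$. If $\mu_k\in K$, then $K$ is open and nonempty, so $q>0$.

**(b)** Choose an escape sequence of weight greater than $p_0$. We may assume that $m_j<0$, by appending a step with $\rho=1$ and large $t$. Realize the sequence in $\mathbb R^2$ with first guard $z_1>-t_0$. This is possible because, under a nondegenerate planar Gaussian, a guard can have any margin and any correlation with $z_1$.

At the end, $z_1$ has mean $-t_0-\zeta$ for some $\zeta>0$, and standard deviation at most $1$. Append $J$ guards of the form $z_1<b$, each at margin $t$, where $\ell(t)=\delta/J$. For small $\delta>0$, the reported probability stays above $p_0$.

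These guards only decrease the mean of $z_1$. By Lemma 2(iii), the last threshold is at most
$$-t_0-\zeta+t\exp\Big(-\frac{J-1}{2J}\,\delta t^2\Big).$$
As $J\to\infty$ we have $t\to\infty$, so this threshold falls below $-t_0$. The first and last guards are then contradictory.

**(c), lower bound.** We show that a margin $m>0$ can be driven to zero by steps whose total weight is arbitrarily close to $e^{-m^2}$ or larger.

Fix a large $t$. While the current margin $m'$ is at least $1/M(t)$, take a step with this $t$ and with $\rho=1/(M(t)m')$. By (3), the margin becomes $\sqrt{m'^2-c(t)}$, which is positive because $c<1/M^2$. There are at most $m^2/c(t)$ such steps. Their total weight is at least $e^{-m^2\ell(t)/c(t)}\ge e^{-m^2}$. Finish with one step having $\rho=1$ and $\lambda(t')=1/M(t)$. Its weight tends to $1$ as $t\to\infty$.

Now take $t_0=0.5$, $t_1=-0.6$ and $\rho_1=1$. Then $m_0\approx1.4473$ and $m_1\approx0.4621$, so
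$$p^*\ge\Phi(0.5)\,\Phi(-0.6)\,e^{-m_1^2}>0.153 .$$

**(c), upper bound.** Realize an escape sequence as in (b). Theorem 1 forces $C(\Phi(t_1)\cdots\Phi(t_j))\ge r(t_0)^2$. Suppose that $t_0\in[t^-,t^+]$ and $c(s)\le r(t^-)^2$. By monotonicity, $\Phi(t_1)\cdots\Phi(t_j)\le\Phi(s)$, so the weight is at most $\Phi(t^+)\Phi(s)$. The following cases cover the real line.

| $t^-$ | $t^+$ | $r(t^-)^2\ge$ | $s$ | $c(s)\le$ | $\Phi(t^+)\Phi(s)\le$ |
|---|---|---|---|---|---|
| $-\infty$ | $-0.30$ | $1$ | $0$ | $1$ | $0.1911$ |
| $-0.30$ | $0.20$ | $1.607$ | $-0.40$ | $1.599$ | $0.1997$ |
| $0.20$ | $0.45$ | $1.870$ | $-0.54$ | $1.857$ | $0.1985$ |
| $0.45$ | $0.65$ | $2.052$ | $-0.63$ | $2.038$ | $0.1963$ |
| $0.65$ | $0.95$ | $2.231$ | $-0.71$ | $2.208$ | $0.1981$ |
| $0.95$ | $+\infty$ | $2.567$ | $-0.85$ | $2.529$ | $0.1977$ |

Hence $p^*<0.2$. ∎

### B.3 Proof of Theorem 3

Constants may depend on $p_0$. Put $L=\ln(1/p)$ and $N=\ln k-\frac12\ln\ln k$. The claimed order is then $\min\{1,\sqrt{\ln\ln k}\,p^N\}$. Since $p>0.15$, we have $L<2$, $C(p)<4$ and $t_i>-2$ for all $i$.

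For $t\ge1$, $\ell(t)$ is comparable to $\varphi(t)/t$. Hence, for $x\in\{1,3\}$,
$$\ell(t)=x/k\quad\Longrightarrow\quad t^2/2=N+O(1).\tag{8}$$

**Upper bound.** If $L\le4/\ln k$, then $p^N\ge e^{-4}$ and the bound is trivial.

Otherwise, apply $k-2$ guards to one variable, each with $\ell(t)=(L-2/\ln k)/(k-2)\le3/k$. By Lemma 2(iii) and (8), the resulting standard deviation satisfies
$$\sigma\le\exp\big(-(L-2/\ln k)(N-A)\big)\le Ap^N .$$
Add two guards of opposite directions at margin $t'$, where $\ell(t')=1/\ln k$. Then $0<t'\le A\sqrt{\ln\ln k}$, and the reported probability is exactly $p$. These two guards confine the variable to an interval of length
$$\sigma\big(M(t')+t'\sqrt{v(t')}\big)\le(2t'+1)\sigma .$$
Hence $q\le A\sqrt{\ln\ln k}\,p^N$.

**Lower bound.** Since $F_k$ decreases in $k$, we may assume that $k$ is large. Since the claimed order increases in $p$, we may take $p$ to be the reported probability of the path.

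Write $\mu,\Sigma$ for the final moments, $\Delta=\sqrt{\det\Sigma}$, and $m_i$ for the final margin of $H_i$. Call guard $i$ *near* if $t_i\le\sqrt{\ln k}$, and *far* otherwise. Put
$$W=\sum_{i\text{ near}}\ell_i,\qquad D=\operatorname{tr}(I-\Sigma),\qquad X=NW+D,\qquad S=\sum_iQ(m_i).$$

*Step 1: the determinant.* Let $\ell(\tau)=1/k$. For $t\ge\tau$ we have $\ell(t)\le Ae^{-(t^2-\tau^2)/2}/k$, and so $(t^2-\tau^2)\ell(t)\le A/k$. By Lemma 2(iii) and (8), every guard therefore satisfies $\psi(t_i)\le(N+A)\ell_i+A/k$. Near guards satisfy the stronger bound $\psi(t_i)\le\frac23N\ell_i$. Summing over the guards gives
$$\Delta\ge p^Ne^{NW/3}/A .\tag{9}$$

*Step 2: the margins.* Fix $t'$ with $p_0\Phi(t')>p^*$. Then $m_i>\lambda(t')$ for every $i$. Otherwise, guards $i,\dots,k$ followed by the step $(t',\rho=1)$ would form an escape sequence of weight above $p^*$.

If $t_i\ge4$, Theorem 1 and $r(t_i)>t_i$ give $m_i^2\ge t_i^2-4$. By (4), $Q(m_i)\le AQ(t_i)\le A\ell_i$. If $t_i<4$, then $Q(m_i)\le1\le\ell_i/\ell(4)$. Thus
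$$Q(m_i)\le A\ell_i\ \text{ for all }i,\qquad\text{and so}\qquad S\le A.\tag{10}$$

*Step 3: far guards.* Let $\theta_i=(a_i^T\Sigma a_i/a_i^T\Sigma_ia_i)^{1/2}$. We claim that every far guard satisfies $Q(m_i)\le A\theta_i^2\ell_i$.

For $\theta_i>1/2$, this follows from (10). For $\theta_i\le1/2$, (7) gives $m_i\ge(t_i-2)/\theta_i\ge t_i/(2\theta_i)$. Since $y^2Q(y)$ decreases, $Q(m_i)\le4\theta_i^2Q(t_i)$, which proves the claim.

The Sherman–Morrison formula applied to (1) gives
$$\Sigma_i^{-1}-\Sigma_{i-1}^{-1}=(1-v_i)\frac{a_ia_i^T}{a_i^T\Sigma_ia_i}.$$
Sum over $i$, multiply by $\Sigma$ and take traces to obtain
$$D=\sum_i(1-v_i)\theta_i^2 .$$
For far guards, Lemma 2(iii) gives $1-v_i\ge\ell_i\ln k$. Combining the claim for far guards with (10) for near guards,
$$S\le A\,(W+D/\ln k)\le AX/N.\tag{11}$$

*Step 4: change of measure.* Let $e_i$ be the unit vector along $\Sigma^{1/2}a_i$, and let
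$$B=\{u:|e_i\cdot u|<m_i\text{ for all }i\}.$$
Then $\mu+\Sigma^{1/2}B\subseteq K$. Theorem 1 gives $|\mu|^2\le4$, so Lemma 3(a) yields $q\ge e^{-2}\gamma(\Sigma^{1/2}B)$. By (6) and Step 2,
$$\gamma(B)\ge\exp\Big(-\frac{2S}{1-2Q(\lambda(t'))}\Big)\ge1/A .$$

If $X\ge\sqrt N$, then (9) and Lemma 3(d) give
$$q\ge p^Ne^{X/A}/A\ge\sqrt{\ln\ln k}\,p^N/A .$$

If $X<\sqrt N$, then (11) gives $\gamma(B)\ge1-2S\ge1-A/\sqrt N$. For large $k$, this is at least $1-2Q(y)$ with $y=\frac12\sqrt{\ln\ln k}$. By Lemma 3(c) and (9),
$$q\ge\min\{1,\Delta y\}/A\ge\min\{1,\sqrt{\ln\ln k}\,p^N\}/A .$$

**Mixtures.** Fix $p\in(p^*,1)$ and put $p_0=(p+p^*)/2$. The function $g(x)=\sqrt{\ln\ln k}\,x^N$ is convex. Its tangent at $p$ is $\tilde g(x)=g(p)\big(1+N(x-p)/p\big)$.

For large $k$ we have $\tilde g(p_0)\le0$ and $\tilde g(1)\le1$. Hence $F_k(x)\ge\tilde g(x)/A$ on all of $[0,1]$. Averaging over (2) gives $q\ge g(p)/A$. Smaller values of $k$ follow by monotonicity, and the upper bound is unchanged. ∎

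### B.4 Proof of Theorem 4

Keep the notation $L,\mu,\Sigma,\Delta,m_i$. Put $\Lambda=\ln(1/\alpha)\ge4.6$ and $\xi=\alpha\ln(k/\alpha)\ge\alpha\Lambda$. We have $\alpha\le L\le\alpha e^{0.51\alpha}$ and $t_i\ge\Phi^{-1}(p)>2.32$. Lemma 2 gives $C(p)\le(1+2.32^{-2})L\le1.2\alpha$.

*Mass of $K$ under $G_k$.* By Theorem 1, $m_i\ge\sqrt{t_i^2-1.2\alpha}\ge\sqrt5$. By (4),
$$1-G_k(K)\le\sum_iQ(m_i)\le e^{0.72\alpha}L\le\alpha e^{1.23\alpha}=:2Q(y).$$
Here $y>2.5$, so $\alpha\le2\varphi(y)/y\le e^{-(y^2+1)/2}$. Consequently $y^2+1\le2\Lambda$ and $h(y)\le(y^2+1)/y\le0.8\Lambda$.

*Distance from $G_k$ to $\gamma$.* For $t\ge2.32$ we have $t\lambda\le1-v\le0.065$ and $\ell\le\lambda/t\le e^{-t^2/2}/5$. Lemma 2(iii) then gives $1-v\le2\ell\ln(1/\ell)$, and so $\psi\le1.07\,\ell\ln(1/\ell)$. By concavity,
$$\ln(1/\Delta)\le1.07\,L\ln(k/L)\le1.08\,\xi .$$
Every eigenvalue of $\Sigma$ is at least $\Delta^2$. By Theorem 1, $|\mu|^2\le1.2\alpha(1-\Delta^2)\le2.6\,\alpha\xi$, and hence $|\mu|\le0.76\,\xi$.

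*Change of measure.* Apply Lemma 3(c) to $B=\Sigma^{-1/2}(K-\mu)$. This gives $1-\gamma(K-\mu)\le2Q(\Delta y)=:Q(y')$, where $y'\le y$. By Lemma 3(b), the monotonicity of $h$, and (5),
$$1-q\le Q(y'-|\mu|)\le2Q(\Delta y)\,e^{h(y)|\mu|}\le2Q(y)\,\Delta^{-(y^2+1)}e^{h(y)|\mu|}.$$
Therefore
$$\ln\frac{1-q}\alpha\le1.23\alpha+2.16\Lambda\xi+0.61\Lambda\xi\le3\Lambda\xi,$$
which is the first claim.

For the second claim, (2) reduces the problem to the Gaussian case. Put $s=\alpha\ln k$. The claim is trivial if $\alpha=0$, $\alpha>0.01$ or $s>1/3$. Otherwise the first claim gives
$$\frac{1-q}\alpha\le e^{3\alpha\Lambda^2}\Big(\frac{\ln k}s\Big)^{3s}\le A\ln k .\qquad∎$$

### B.5 Proof of Theorem 5

**Lower bound on $p$.** Since $q>1/2$, every $H_i$ contains the origin. Put $d_i=|\Sigma_i^{-1/2}\mu_i|$, so that $d_0=0$, and write $d=d_{i-1}$.

In coordinates where $G_{i-1}$ is standard, the original origin has norm $d$ and lies in $H_i$. Hence $t_i>-d$, and
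$$\lambda_i\le\lambda(-d)=d+M(-d)\le d+1 .$$
A standard Gaussian conditioned to exceed $d$ has density at most $\lambda(-d)$. Thus $v_i\ge v(-d)\ge1/(12(d+1)^2)$, and
$$d_i\le\frac{d+\lambda_i}{\sqrt{v_i}}\le7(d+1)^2 .$$
By induction, $8(d_i+1)\le8^{2^i}$. Also, $\ell_i\le\ln2+\int_0^d(y+1)\,dy\le(d+1)^2$. It follows that $\ln(1/p)\le k\,8^{2^k}$.

**Construction.** Choose an integer $T\ge11$ with $(T^6+1)Q(T)\le\eta$, and let $n=T^6$.

First repeat the guard $z_1>-T$. After $i$ repetitions, let $y_i-T$ be the mean of $z_1$ and $\sigma_i^2$ its variance. By (1), $y_i$ increases and $\sigma_i^2-\sigma_{i+1}^2=(y_{i+1}-y_i)y_{i+1}$. Summing gives
$$T(y_i-T)\le1-\sigma_i^2\le y_i(y_i-T).$$
In particular, $y_i\le2T$. Moreover $\sigma_i\to0$, since otherwise the margins would be bounded and the variance would decay geometrically. After finitely many repetitions we thus have $\sigma_i^2\le1/2$, and the mean is at least $1/(4T)$.

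Do the same for all $n$ coordinates. This takes $k_0$ guards, where $k_0$ depends only on $\eta$. The variable $x=\sum_jz_j/\sqrt n$ now has reported mean at least $T^2/4$ and standard deviation at most $1$. Its mean therefore lies $d\ge T^2/4-T\ge16$ standard deviations above $T$.

Next, repeatedly impose $x<b$, where $b$ is midway between $T$ and the current mean. Such a guard has margin $-s$, with $s=d/2$. It lowers the mean by at most $s+1/s$ standard deviations. It multiplies the standard deviation by $\sqrt{v(-s)}\le M(-s)\le1/s$. The new value of $d$ is therefore at least $s^2-1\ge d^2/8$.

After $j$ such guards, $d\ge8\cdot2^{2^j}$. The next guard has reported probability $Q(d/2)\le e^{-d^2/8}$. Hence $\ln\ln(1/p)\ge2^{k-k_0}\ln2$ for $k>k_0$.

Every threshold $b$ exceeds $T$, and $x$ is standard under $\gamma$. Therefore $q\ge1-(n+1)Q(T)\ge1-\eta$. ∎

### B.6 Proof of Proposition 1

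Ehrhard's inequality [13] states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets.

Let $H$ be convex with $\gamma(H)=\Phi(t)\in(0,1)$, and let $e$ be a unit vector. Let $b$ and $w$ be the mean and variance of $e\cdot z$ given $H$. The function $f(s)=\gamma(H-se)$ satisfies
$$f'(0)=\Phi(t)\,b,\qquad f''(0)=\Phi(t)\,(b^2+w-1).$$
Concavity of $\Phi^{-1}\circ f$ gives $f''(0)\le-tf'(0)^2/\varphi(t)$. This rearranges to $b^2\le c(t)(1-w)$.

Applying this in coordinates where $G_{j-1}$ is standard, we obtain, for every $a$,
$$\big(a\cdot(\mu_j-\mu_{j-1})\big)^2\le C(p_j)\,a^T(\Sigma_{j-1}-\Sigma_j)a .$$
Summing with Cauchy–Schwarz as in B.1 shows that Theorem 1 holds for convex guards.

Suppose that $\mu_k\notin H_i$. Choose an open half-space $H\supseteq H_i$ with $\mu_k\notin H$. Under $G_{i-1}$ conditioned on $H_i$, the distance to $\partial H$ is a nonnegative variable with a log-concave density. Its standard deviation is therefore at most its mean [14], so $H$ has margin at least $1$ under $G_i$.

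Since $C(p)<C(1/2)=1$, Theorem 1 gives $H$ a positive margin under $G_k$. This contradicts $\mu_k\notin H$. ∎
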